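\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[linesnumbered,boxruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\polar}{polar}

\title{Warm Starts for Homogeneous Models: Optimal Expected Regret\\ at the Cost of a Gradient Step on Long Oblivious Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The homogeneous second-order descent framework of He et al.\ solves a long sequence of leftmost-eigenvector problems, and leaves open how much warm starts can save. We study this question by counting matrix--vector products in exact arithmetic.

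The main result concerns $K$ symmetric $N\times N$ matrices of norm at most one, fixed in advance and revealed one at a time. When $K/\log^5N\to\infty$, we obtain expected regret at most $(1+o(1))\sqrt{2K\log(4eN)}$ against the leftmost eigenvector of their sum, using $1+o(1)$ products per matrix. Earlier methods with comparable regret use $\tilde O(K^{1/4})$ products per matrix. The leading constant is optimal for large $N$, and the result extends to the $r$ leftmost eigenvectors. For one eigenvector, a variant takes $O(N^2)$ operations in every round. For such sequences and horizons, this answers a question of Hazan, Kale and Warmuth.

Two lower bounds, valid for randomized methods in high dimension, show where the saving ends. If the matrices may react to earlier outputs, the same order of regret needs $\tilde\Theta(K^{1/4})$ products per matrix. If every model must be solved to a small fraction of its spectral gap $\gamma$, then $\Omega(\gamma^{-1/2})$ products per model can be necessary despite good warm starts.
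\end{abstract}

\section{Introduction}

A second-order method solves one linear algebra problem per iteration, and consecutive problems resemble each other. In the homogeneous second-order descent framework of He, Jiang, Zhang, Ge, Jiang and Ye \cite{he}, that problem is the \emph{generalized homogeneous model} (GHM)
\begin{equation}\label{eq.ghm}
\min_{\|[v;t]\|\le1}\ [v;t]^TF_k[v;t],\qquad
F_k=\begin{bmatrix}H_k&\phi_k\\ \phi_k^T&\delta_k\end{bmatrix}\in\real^{N\times N},\quad N=n+1 .
\end{equation}
It is solved by the Lanczos method. The experiments in \cite[Section 5]{he} show that starting from the previous eigenvector reduces the number of Krylov iterations, and the analysis is left open. The best one could hope for is that an eigenvector, inside a long sequence, costs one matrix--vector product, like a gradient step.

The answer depends on how accuracy is measured. We show that the hope fails if each model must be solved accurately on its own. It holds for the standard cumulative measure, which we now define.

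In round $k=1,\dots,K$, a method outputs $Z_k\in\real^{N\times r}$ with orthonormal columns, where $1\le r<N$. It then gains access to a symmetric matrix $F_k$ with $\|F_k\|\le1$. Put $S_k=F_1+\dots+F_k$. The \emph{regret} is
\begin{equation}\label{eq.regret}
\Reg_K=\sum_{k=1}^K\tr(Z_k^TF_kZ_k)-\sum_{i=1}^r\lambda_i(S_K).
\end{equation}
For $r=1$ it compares the accumulated model values with those of the best single vector. The ball in \eqref{eq.ghm} is covered by appending a zero row and column to each $F_k$.

A sequence is \emph{oblivious} if it is fixed before the method draws its random numbers. It is \emph{reactive} if $F_k$ may depend on $Z_1,\dots,Z_{k-1}$. We assume no spectral gap, commutativity or statistical model.

\paragraph{Connections to prior works}
Matrix multiplicative weights attains the optimal order of regret, which is $\sqrt{K\log N}$ for $r=1$, but uses a full eigendecomposition in each round \cite{ak,wk,nkw}. Hazan, Kale and Warmuth \cite{hkw} asked whether this regret is possible with $O(N^2)$ operations per round. Garber, Hazan and Ma \cite{ghm} used one approximate eigenvector per round, at the price of a factor $\sqrt N$ in the regret. Allen-Zhu and Li \cite{al} removed that factor with $\tilde O(K^{1/4})$ products per round.

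The closest work is the rank-one sketch of Carmon, Duchi, Sidford and Tian \cite{cdst}. It outputs a normalized vector $e^{-\eta S_{k-1}/2}g$ with $g$ random, computed afresh in each round, again with $\tilde O(K^{1/4})$ products. For $r=1$, our restart distribution and our potential function are theirs.

The updates of Krasulina and Oja \cite{kr,oja} use one product per round. Their known regret guarantees require extra structure, such as independent samples \cite{al}, a perturbed spiked model \cite{g19}, or common eigenvectors \cite{g23}. Table~\ref{tab.compare} compares the results for general sequences. For $r>1$, we know of no earlier method that has optimal regret on general sequences and uses a number of products polylogarithmic in $N$.

\begin{table}[h]
\centering\small
\caption{Regret and cost for $r=1$. The last row assumes $K/\log^5N\to\infty$.}\label{tab.compare}
\begin{tabular}{llll}
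\toprule
Method & Expected regret & Cost per round & Sequence\\
\midrule
Multiplicative weights \cite{ak,wk} & $O(\sqrt{K\log N})$ & eigendecomposition & reactive\\
Compressed leader \cite{al} & $\tilde O(\sqrt K)$ & $\tilde O(K^{1/4})$ products & reactive\\
Rank-one sketch \cite{cdst} & $O(\sqrt{K\log N})$ & $\tilde O(K^{1/4})$ products & reactive\\
Theorem~\ref{thm.main} & $(1+o(1))\sqrt{2K\log(4eN)}$ & $1+o(1)$ products & oblivious\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions}
Our main result is Theorem~\ref{thm.main}. On every oblivious sequence with $K/\log^5N\to\infty$, Algorithm~\ref{alg.main} has expected regret at most
\[
(1+o(1))\,r\sqrt{2K\log(4eN/r)}
\]
and uses $(1+o(1))rK$ products. The leading constant cannot be improved when $N/r$ is large. Apart from one product $F_kZ_k$ per round, the method needs only occasional restarts. If a constant factor in the regret is conceded, these cost $\tilde O(rK^{3/4})$ products in total. Corollary~\ref{cor.round} spreads the work evenly over the rounds and gives the $O(N^2)$ bound for $r=1$.

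The main new step is Lemma~\ref{lem.epoch}. It shows that anchored gradient steps recover essentially all the progress that is lost by not recomputing the eigenvector for about $\sqrt{K/\log N}$ rounds.

We also prove two lower bounds for randomized methods in high dimension. Theorem~\ref{thm.pointwise} shows that accurate solutions of individual GHMs cannot in general share their cost. Theorem~\ref{thm.reactive} shows that, for $r=1$, reactive sequences force linear regret on every method with $O(1)$ products per round. It also shows that the exponent $1/4$ of \cite{al,cdst} is optimal for such sequences.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are repeated according to multiplicity. Let
\[
\St=\{Z\in\real^{N\times r}:Z^TZ=I\},\qquad \sym A=\tfrac12(A+A^T),\qquad \polar(A)=A(A^TA)^{-1/2}.
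\]
For $Z\in\St$, the map $\Pi_Z(A)=A-Z\sym(Z^TA)$ is the orthogonal projection onto the tangent space at $Z$.

A \emph{product} multiplies one vector by a linear combination of the matrices revealed so far. Our algorithm uses only the current matrix and running sums. Arithmetic is exact, and $K$ is known in advance. The symbol $O(\cdot)$ hides absolute constants, and a tilde also hides powers of $\log(NK)$.

\section{The Warm-Started Framework}

\subsection{Motivation: individual models cannot share their cost}

Consider GHMs of bounded norm with spectral gap $\gamma$. From a starting vector at a constant acute angle to the leftmost eigenvector, the Lanczos method reaches accuracy $\gamma/100$ in $O(\gamma^{-1/2}\log(2/\gamma))$ products. The next theorem says that no reuse of information can improve this by more than the logarithm. This is so even if all the models share one positive semidefinite Hessian and are given at once.

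\begin{theorem}\label{thm.pointwise}
Fix $J\ge1$ and $\gamma\in(0,1]$. For all sufficiently large $n$, there are a random matrix $H\succeq0$ and vectors $\phi_1,\dots,\phi_J$ such that the GHMs $F_j=\left[\begin{smallmatrix}H&\phi_j\\ \phi_j^T&0\end{smallmatrix}\right]$ have the following properties.
\begin{enumerate}[(a)]
\item With probability at least $0.99$, all $j$ satisfy $\|F_j\|\le11$ and $\lambda_2(F_j)-\lambda_1(F_j)\ge\gamma/2$, and any two of the leftmost eigenvectors make an angle of at most $\pi/3$.
\item Suppose a randomized method uses at most $J/(2000\sqrt\gamma)-J$ products and returns unit vectors $z_1,\dots,z_J$. Then, with probability at least $3/4$, some $j$ has $z_j^TF_jz_j>\lambda_1(F_j)+\gamma/100$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.pointwise}. We therefore turn to the cumulative measure \eqref{eq.regret}.

\subsection{The algorithm}

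The rounds are divided into \emph{epochs} of $\tau$ rounds, of which the last may be shorter. Each epoch starts from an \emph{anchor} $X\in\St$. Its range approximates that of $e^{-\eta S/2}G$, where $S$ is the running sum and $G$ is Gaussian. Within the epoch, each output is obtained from the previous one by a gradient step with a pull towards the anchor.

Throughout, $\tau\ge1$ is an integer and $\eta>0$ satisfies $\eta\tau\le1/20$. We set
\begin{equation}\label{eq.param}
\alpha=\Big(\frac2\eta-11\tau\Big)^{-1},\qquad M=20NK^2,\qquad w=\frac{24\log M}{\eta},\qquad q=e^{-\eta w/2}=M^{-12}.
\end{equation}
Note that $0<\alpha\le\eta$. The anchor is computed by a Chebyshev filter.

\begin{lemma}[The filter]\label{lem.filter}
There is an explicit polynomial $p$ of degree $\nu=O(\sqrt{\eta K\log M}+\log M)$ such that
\[
|p(s)-e^{-\eta s/2}|\le q^3\quad(0\le s\le2K+2w),\qquad p(s)\ge1-q^3\quad(s\le0).
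\]
\end{lemma}

The construction, given in Appendix~\ref{app.filter}, follows the random-walk method of Sachdeva and Vishnoi \cite{sv}. The coefficients do not depend on the matrices, and we regard them as precomputed.

\begin{algorithm}[H]
\caption{Anchored warm starts}\label{alg.main}
\KwIn{$K,r,\eta,\tau$, and the parameters \eqref{eq.param}}
\ForEach{epoch}{
Let $S$ be the sum of the matrices of all earlier epochs\;
Set $a=0$ in the first epoch, and otherwise $a=\lambda_{\max}(X^TSX)$ with $X$ the previous anchor\;
Draw $G\in\real^{N\times r}$ with independent standard normal entries\;
Choose the new anchor $X\in\St$ whose range contains that of $p(S-(a-2w)I)G$\;
Set $Z=X$\;
\ForEach{round $k$ of the epoch}{
Output $Z_k=Z$ and compute $F_kZ_k$\;
Set $D_k=\Pi_{Z_k}(F_kZ_k-4X)$ and $Z=\polar(Z_k-\alpha D_k)$\;
}}
\end{algorithm}

A restart costs at most $r(\nu+1)$ products, and a round costs $r$ products.

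\section{Oblivious Sequences}

For a symmetric matrix $B$ and $X\in\St$, define
\[
\Psi_B(X)=-\frac1\eta\log\det(X^Te^{-\eta B}X).
\]
This value depends only on the range of $X$. We first bound the loss of an epoch in terms of $\Psi_B(X)$, where $B$ is the sum of its matrices. We then show that these values telescope in expectation.

\subsection{Analysis of one epoch}

Let $U,Z\in\St$ and $\Delta=U-Z$. Expanding $U^TU=I$ gives $\sym(Z^T\Delta)=-\frac12\Delta^T\Delta$. Hence, for every $A\in\real^{N\times r}$,
\begin{equation}\label{eq.tangent}
2\langle A,\Delta\rangle=2\langle\Pi_Z(A),\Delta\rangle-\tr\big(\sym(Z^TA)\,\Delta^T\Delta\big).
\end{equation}
The first lemma compares $\Psi_B(X)$ with a proximal value.

\begin{lemma}\label{lem.prox}
Let $\|B\|\le\tau$ and $X\in\St$. There is $U\in\St$ such that
\[
\tr(U^TBU)+(\alpha^{-1}+4\tau)\|U-X\|_F^2\le\Psi_B(X).
\]
\end{lemma}

\begin{proof}
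Put $R=(I-XX^T)BX=\Pi_X(BX)$, so that $\|R\|\le\tau$.

We first bound $\Psi_B(X)$ from below. Let $\psi(s)=\log\det(X^Te^{-sB}X)$, and let $P=P(s)$ be the orthogonal projector onto the range of $e^{-sB/2}X$. Differentiation gives
\[
\psi'=-\tr(PB),\qquad P'=-\sym\big((I-P)BP\big),\qquad \psi''=\tr(PB^2)-\tr(PBPB).
\]
In an orthonormal basis adapted to $P$, write $B=\left[\begin{smallmatrix}B_1&C^T\\ C&B_2\end{smallmatrix}\right]$. Then $\psi''=\|C\|_F^2$ and
\[
\psi'''=\tr\big(P'B(I-2P)B\big)=\langle C,\,CB_1-B_2C\rangle\le2\tau\psi''.
\]
Thus $\psi''(s)\le e^{2\tau s}\|R\|_F^2$ for $s\ge0$. Taylor's formula and $e^{2\eta\tau}\le(1-2\eta\tau)^{-1}$ yield
\begin{equation}\label{eq.psilower}
\Psi_B(X)=-\frac{\psi(\eta)}{\eta}\ge\tr(X^TBX)-\frac{\|R\|_F^2}{2/\eta-4\tau}.
\end{equation}

Now put $c=\alpha^{-1}+6\tau$ and $x=\tau/c\le1/6$, and take
\[
U=X(I-R^TR/c^2)^{1/2}-R/c,\qquad \Delta=U-X .
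\]
Since $X^TR=0$, we have $U\in\St$ and $\langle R,\Delta\rangle=-\|R\|_F^2/c$. If $s_i\le x$ are the singular values of $R/c$, then
\[
\|\Delta\|_F^2=\sum_i\Big(s_i^2+\big(1-\sqrt{1-s_i^2}\big)^2\Big)\le(1+x^2)\|R\|_F^2/c^2 .
\]
Identity \eqref{eq.tangent} with $Z=X$ and $A=BX$ gives
\[
\tr(U^TBU)\le\tr(X^TBX)+2\langle R,\Delta\rangle+2\tau\|\Delta\|_F^2 .
\]
The left side of the claimed inequality is therefore at most
\[
\tr(X^TBX)-\frac{1-x^2}{c}\|R\|_F^2\le\tr(X^TBX)-\frac{\|R\|_F^2}{c+\tau},
\]
where we used $(1-x^2)(1+x)\ge1$. Since $c+\tau=2/\eta-4\tau$, the result follows from \eqref{eq.psilower}.
\end{proof}

The next lemma is deterministic. Its proof applies the online gradient descent argument \cite{zink} to losses that the anchor term makes convex along the iterates.

\begin{lemma}[Loss of an epoch]\label{lem.epoch}
Consider an epoch with rounds $k\in\mathcal I$, an arbitrary anchor $X\in\St$, and $B=\sum_{k\in\mathcal I}F_k$. Then $\|Z_k-X\|\le18\eta\tau$ for all $k\in\mathcal I$, and
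\[
\sum_{k\in\mathcal I}\tr(Z_k^TF_kZ_k)\le\Psi_B(X)+\frac{\eta r|\mathcal I|}{2-15\eta\tau}.
\]
\end{lemma}

\begin{proof}
Let $R_k=(I-Z_kZ_k^T)F_kZ_k$, so that $\|R_k\|\le1$ and $\|R_k\|_F^2\le r$. Since $\Pi_Z(Z)=0$,
\begin{equation}\label{eq.direction}
D_k=R_k+4\Pi_{Z_k}(Z_k-X).
\end{equation}
Write $Z_k^+=\polar(Z_k-\alpha D_k)$. As $D_k$ is tangent, the Gram matrix of $Z_k-\alpha D_k$ is $I+\alpha^2D_k^TD_k$. All singular values of $Z_k-\alpha D_k$ thus lie in $[1,1+\alpha\|D_k\|]$. This has two consequences.

First, $\|Z_k^+-Z_k\|\le2\alpha\|D_k\|$. As long as $\|Z_k-X\|\le1$, equation \eqref{eq.direction} and $\|\Pi_Z(A)\|\le2\|A\|$ give $\|D_k\|\le9$. By induction, $\|Z_k-X\|\le18\alpha\tau\le18\eta\tau<1$ throughout the epoch.

Second, $Z_k^+$ is the Frobenius projection of $Z_k-\alpha D_k$ onto the convex set $\{A:\|A\|\le1\}$, which contains $\St$. Hence, for every $U\in\St$,
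\begin{equation}\label{eq.ogd}
2\langle D_k,Z_k-U\rangle\le\frac{\|Z_k-U\|_F^2-\|Z_k^+-U\|_F^2}{\alpha}+\alpha\|D_k\|_F^2 .
\end{equation}

On $\St$ define
\[
\ell_k(Z)=\tr(Z^TF_kZ)+4\|Z-X\|_F^2=\tr(Z^TF_kZ)+8r-8\langle X,Z\rangle .
\]
With $\Delta=U-Z_k$, identity \eqref{eq.tangent} gives
\[
\ell_k(U)-\ell_k(Z_k)=2\langle D_k,\Delta\rangle+\tr(\Delta^TF_k\Delta)
-\tr(Z_k^TF_kZ_k\,\Delta^T\Delta)+4\tr\big(\sym(Z_k^TX)\,\Delta^T\Delta\big).
\]
The two middle terms are each at least $-\|\Delta\|_F^2$. The last term is at least $2\|\Delta\|_F^2$, because
\[
\sym(Z_k^TX)=I-\tfrac12(Z_k-X)^T(Z_k-X)\succeq\tfrac12I .
\]
Therefore $\ell_k(Z_k)-\ell_k(U)\le2\langle D_k,Z_k-U\rangle$.

Put $e_k=\|Z_k-X\|_F$. By \eqref{eq.direction}, $\|D_k\|_F\le\sqrt r+4e_k$. Summing \eqref{eq.ogd} over the epoch, we obtain
\[
\sum_{k\in\mathcal I}\tr(Z_k^TF_kZ_k)\le\tr(U^TBU)+(\alpha^{-1}+4\tau)\|U-X\|_F^2
+\sum_{k\in\mathcal I}\big(\alpha(\sqrt r+4e_k)^2-4e_k^2\big).
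\]
Maximizing over $e_k$ bounds each term of the last sum by $r/(\alpha^{-1}-4)\le\eta r/(2-15\eta\tau)$. It remains to choose $U$ as in Lemma~\ref{lem.prox}.
\end{proof}

\subsection{Analysis of the restarts}

For symmetric $Y$ and a standard Gaussian $G\in\real^{N\times r}$, let
\[
\Phi(Y)=\E\log\det(G^Te^YG),\qquad L=\log(4eN/r).
\]
We use the majorization form of the Golden--Thompson inequality \cite[Chapter IX]{bhatia}. For symmetric $Y$ and $B$,
\begin{equation}\label{eq.gt}
\lambda(Y+B)\ \text{ is majorized by }\ \log\lambda\big(e^{Y/2}e^Be^{Y/2}\big).
\end{equation}
Indeed, $e^{Y/2}e^Be^{Y/2}\preceq e^cI$ implies $Y+B\preceq cI$, since the logarithm is operator monotone. Applying this to exterior powers compares the sums of the $j$ largest entries. The total sums agree by taking determinants.

\begin{lemma}[The potential]\label{lem.potential}
Let $S$ and $B$ be fixed symmetric matrices, and let $X^\circ\in\St$ have the same range as $e^{-\eta S/2}G$. Then
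\begin{enumerate}[(a)]
\item $\eta\,\E\Psi_B(X^\circ)\le\Phi(-\eta S)-\Phi(-\eta(S+B))$;
\item $\Phi(0)-\Phi(-\eta S)\le\eta\sum_{i=1}^r\lambda_i(S)+rL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_N$ be the eigenvalues of $Y$. By rotational invariance and the Cauchy--Binet formula,
\begin{equation}\label{eq.cb}
\Phi(Y)=\E\log\sum_{|\mathcal J|=r}\det(G_{\mathcal J})^2\exp\Big(\sum_{i\in\mathcal J}y_i\Big),
\end{equation}
where $G_{\mathcal J}$ consists of the rows indexed by $\mathcal J$. This is a symmetric convex function of $y$, so it is monotone under majorization. By \eqref{eq.gt},
\[
\Phi(-\eta(S+B))\le\E\log\det\big(G^Te^{-\eta S/2}e^{-\eta B}e^{-\eta S/2}G\big).
\]
Write $e^{-\eta S/2}G=X^\circ C$, where $C^TC=G^Te^{-\eta S}G$. The right side equals $\Phi(-\eta S)-\eta\E\Psi_B(X^\circ)$, which proves (a).

For (b), Hadamard's and Jensen's inequalities give $\Phi(0)\le r\log N$. In \eqref{eq.cb} for $Y=-\eta S$, keep only the term belonging to the $r$ smallest eigenvalues of $S$. The squared determinant of a standard Gaussian $r\times r$ matrix is distributed as a product of independent variables $\chi_1^2,\dots,\chi_r^2$. Concavity gives $\E\log\chi_j^2\ge\log j+\E\log\chi_1^2\ge\log(j/4)$. Hence
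\[
\Phi(-\eta S)\ge-\eta\sum_{i=1}^r\lambda_i(S)+\log(r!/4^r),
\]
and $r!\ge(r/e)^r$ completes the proof.
\end{proof}

The computed anchors are close to the ideal ones. The proof of the following lemma is in Appendix~\ref{app.restart}.

\begin{lemma}[Accuracy of the anchors]\label{lem.restart}
With probability at least $1-2K/M$, the anchor $X$ of every epoch and the corresponding ideal anchor $X^\circ$ satisfy
\[
\|XX^T-X^\circ X^{\circ T}\|\le4M^{-7},\qquad \lambda_{\max}(X^TSX)\le\lambda_r(S)+w/2+1 .
\]
Moreover, if $B$ denotes the sum of the matrices of each epoch, then
\[
\E\sum_{\mathrm{epochs}}|\Psi_B(X)-\Psi_B(X^\circ)|\le1 .
\]
\end{lemma}

\subsection{Regret and complexity}

\begin{theorem}\label{thm.main}
Let $F_1,\dots,F_K$ be an oblivious sequence of symmetric matrices with $\|F_k\|\le1$, and let $K\ge800\log(4eN)$. Set $\eta=\sqrt{2L/K}$, choose $\rho\in[\eta,1/20]$, and set $\tau=\lfloor\rho/\eta\rfloor$. Then Algorithm~\ref{alg.main} satisfies
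\[
\E\,\Reg_K\le(1+6\rho)\,r\sqrt{2K\log(4eN/r)}+1 .
\]
It uses $r$ products with $F_k$ in round $k$, and a total of
\[
O\big(r\rho^{-1}K^{3/4}\log^{5/4}(NK)\big)
\]
products with running sums. In particular, if $K/\log^5N\to\infty$, the choice $\rho=(\log^5(NK)/K)^{1/8}$ gives expected regret at most $(1+o(1))r\sqrt{2KL}$ with $(1+o(1))rK$ products.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem.epoch} over the epochs. By Lemma~\ref{lem.restart}, replacing every anchor by its ideal version changes the expectation by at most one.

Since the sequence is oblivious, the matrices $S$ and $B$ of an epoch do not depend on its Gaussian matrix $G$. Lemma~\ref{lem.potential}(a) therefore applies, and its right sides telescope to $\Phi(0)-\Phi(-\eta S_K)$. Part (b) then gives
\begin{equation}\label{eq.general}
\E\,\Reg_K\le\frac{rL}{\eta}+\frac{\eta rK}{2-15\eta\tau}+1 .
\end{equation}
We have $rL/\eta=\eta rK/2=\frac12r\sqrt{2KL}$. Also $(1-7.5\rho)^{-1}\le1+12\rho$ for $\rho\le1/20$. This proves the regret bound.

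Since $\tau\ge\rho/(2\eta)$, there are $O(\rho^{-1}\sqrt{K\log(NK)})$ epochs. The assumption on $K$ gives $\log M=O(K)$, so Lemma~\ref{lem.filter} yields $\nu=O(K^{1/4}\log^{3/4}(NK))$. Each restart uses at most $r(\nu+1)$ products, which proves the count. For the last choice of $\rho$, this count is $O(\rho rK)$ and $\rho\to0$.
\end{proof}

\begin{remark}[The leading constant]
The classical lower bound for prediction with experts \cite{cbl} applies. Let each $F_k$ be diagonal with independent random signs. Every method then has expected loss zero. Take $r$ disjoint groups of $\lfloor N/r\rfloor$ coordinates and select the best coordinate of each. By the central limit theorem, the expected regret is at least $(1-o(1))r\sqrt{2K\log(N/r)}$ when first $K\to\infty$ and then $N/r\to\infty$. In this limit the constant in Theorem~\ref{thm.main} is optimal, even among methods with unlimited computation.
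\end{remark}

The cost can also be bounded in every single round.

\begin{corollary}\label{cor.round}
There is an absolute constant $C$ with the following property. For oblivious sequences with $\|F_k\|\le1$ and $K\ge C\log^5(NK)$, expected regret at most $2r\sqrt{2KL}$ is attainable with at most $2r$ products in every round. For $r=1$ and explicitly given matrices, every round takes $O(N^2)$ arithmetic operations.
\end{corollary}

\begin{proof}
Take $\rho=1/20$ and run two independent copies of the algorithm on alternate epochs. Each copy keeps the sum of its own matrices and prepares its next anchor while the other copy is active. For large $C$ we have $\nu+1\le\tau$, so this preparation needs at most $r$ products per round. The first anchor of each copy needs no products.

The proof of \eqref{eq.general} applies to each copy, with its own number of rounds in the second term. The sum of the $r$ smallest eigenvalues is superadditive. The total expected regret is therefore at most
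\[
2rL/\eta+0.8\,\eta rK+2=1.8\,r\sqrt{2KL}+2\le2r\sqrt{2KL}.
\]
For $r=1$, the remaining work in a round is one matrix addition and $O(1)$ vector operations.
\end{proof}

With shorter epochs, the outputs also follow the leftmost eigenvector along the path $S_k/K$.

\begin{corollary}\label{cor.path}
Under the assumptions of Corollary~\ref{cor.round}, with $C$ large enough, let $r=1$ and $\rho=(\log^5(NK)/K)^{1/4}$. Algorithm~\ref{alg.main} uses $O(K)$ products and has the regret bound of Theorem~\ref{thm.main}. With probability at least $1-1/(10NK)$, all of its outputs $z_k$ satisfy
\[
z_k^T(S_k/K)z_k\le\lambda_1(S_k/K)+O\big(K^{-1/2}\log^{5/2}(NK)\big).
\]
\end{corollary}

\begin{proof}
The count and the regret follow from Theorem~\ref{thm.main}. On the event of Lemma~\ref{lem.restart}, the anchor $x$ satisfies $x^T(S-\lambda_1(S)I)x\le w$. Lemma~\ref{lem.epoch} gives $\|z_k-x\|\le18\rho$. Since $0\preceq S-\lambda_1(S)I\preceq2KI$ and $\|S_k-S\|\le\tau$,
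\[
z_k^TS_kz_k-\lambda_1(S_k)\le2w+4K(18\rho)^2+2\tau=O\big(\sqrt K\log^{5/2}(NK)\big).\qedhere
\]
\end{proof}

\section{Reactive Sequences}

Obliviousness was used once, to make the matrices of an epoch independent of its anchor. When $\tau=1$, this independence holds conditionally on the past for reactive sequences too. Thus \eqref{eq.general} remains valid for them with $\tau=1$, at a cost of $O(rK^{5/4}\log^{3/4}(NK))$ products. For $r=1$ this is essentially the method of \cite{cdst}. We now show that the exponent $5/4$ is necessary.

The tool is a lower bound on the cost of finding many independent vectors with small Rayleigh quotient. Its proof, in Appendix~\ref{app.direct}, uses Gaussian conditioning for Wishart matrices as in Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw}.

\begin{lemma}\label{lem.direct}
Let $m\ge1$, $0\le n_0\le m$ and $n\ge2\cdot10^5m^4$. Let $W=A^TA$, where $A\in\real^{(n-n_0)\times n}$ has independent $\mathcal N(0,1/n)$ entries. Suppose a randomized method multiplies $W$ by at most $m$ adaptively chosen vectors. With probability at least $0.9$, both of the following hold.
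\begin{enumerate}[(a)]
\item $\|W\|\le9$.
\item For every $J$, every matrix $V$ with $J$ columns in the span of the chosen vectors, and with at least $J/2$ singular values of size at least $1/4$, satisfies $\tr(V^TWV)\ge10^{-6}J^3/m^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm.reactive}
Let $r=1$ and $N\ge2\cdot10^5(Q+K)^4$. For every randomized method that uses at most $Q$ products, there is a reactive sequence with $0\preceq F_k\preceq I$ such that
\[
\E\,\Reg_K\ge10^{-8}\frac{K^3}{(Q+K)^2}.
\]
In a dimension polynomial in $K$, it follows that $O(K)$ products force regret $\Omega(K)$, and that regret $O(\sqrt{K\log N})$ requires $\Omega(K^{5/4}/\log^{1/4}K)$ products.
\end{theorem}

\begin{proof}
Draw $W$ as in Lemma~\ref{lem.direct}, with $n=N$, $n_0=K$ and $m=Q+K$. If $\|W\|>9$, use the zero sequence. Otherwise, let $P_k$ project onto the span of the outputs $z_1,\dots,z_{k-1}$, and set $F_k=(W+P_k)/10$.

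The method knows the $P_k$, so each of its products can be simulated by one product with $W$. We count its $K$ outputs as further chosen vectors. The kernel of $W$ has dimension at least $K$, and hence contains a unit vector orthogonal to $z_1,\dots,z_{K-1}$. Thus $\lambda_1(S_K)=0$. With $V=[z_1,\dots,z_K]$ and $b=\sum_k\|P_kz_k\|^2$, we obtain
\[
10\,\Reg_K=\tr(V^TWV)+b\ge0 .
\]
If $b\ge K/8$, the regret is at least $K/80$. Suppose that $b<K/8$.

The vectors $(I-P_k)z_k$ are mutually orthogonal. Normalize the nonzero ones, and replace the others by orthonormal vectors orthogonal to all outputs. This gives a matrix $U$ with orthonormal columns and $\|V-U\|_F^2\le2b<K/4$. Mirsky's inequality \cite{bhatia} states that $\sum_i(\sigma_i(V)-\sigma_i(U))^2\le\|V-U\|_F^2$ for the ordered singular values. So at most $4K/9$ singular values of $V$ are below $1/4$.

On the event of Lemma~\ref{lem.direct}, the regret is therefore at least $10^{-7}K^3/m^2$ in both cases. Taking expectations and then fixing a suitable $W$ proves the bound. For the last assertion, it suffices to consider $Q\le K^2$ and $N=\Theta(K^8)$.
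\end{proof}

\section{Conclusions}

On long oblivious sequences, leftmost eigenvectors and eigenspaces can be followed with optimal expected regret at the asymptotic cost of gradient steps. In high dimension, the saving disappears if the sequence reacts to the outputs or if every model must be solved accurately.

These results do not give a faster version of the homotopy method of \cite{he}, which needs accurate individual steps. We have also not shown that the sequence in Theorem~\ref{thm.pointwise} arises from the homotopy of a single objective. Our regret bounds hold in expectation, whereas \cite{al,cdst} also give bounds with high probability. It remains open whether such bounds are possible with $O(1)$ products per round, and whether $\tilde O(K^{3/4})$ products with running sums are needed.

\appendix

\section{Proofs for the Restart Procedure}

\subsection{Proof of Lemma~\ref{lem.filter}}\label{app.filter}

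Put $\ell=K+4w$ and $b=\eta\ell/2=\eta K/2+48\log M$. Let $\xi$ be the difference of two independent Poisson variables of mean $b/2$, and let $T_j$ be the Chebyshev polynomials. Since $\E\cos(\xi\varphi)=e^{b(\cos\varphi-1)}$, we have
\[
\E\,T_{|\xi|}(1-s/\ell)=e^{-\eta s/2}\qquad(0\le s\le2\ell).
\]
Define
\[
\nu=\big\lceil2\sqrt{37b\log M}\big\rceil,\qquad p(s)=\sum_{|j|\le\nu}\Prob(\xi=j)\,T_{|j|}(1-s/\ell).
\]
For $|u|\le1$ we have $\E e^{u\xi}=e^{b(\cosh u-1)}\le e^{bu^2}$. Chernoff's bound with $u=\sqrt{37\log M/b}\le1$ gives $\Prob(|\xi|>\nu)\le2M^{-37}\le q^3$. The two claims follow because $|T_j|\le1$ on $[-1,1]$ and $T_j\ge1$ on $[1,\infty)$. \qed

\subsection{Proof of Lemma~\ref{lem.restart}}\label{app.restart}

Fix an epoch and work in an eigenbasis of $S$, with eigenvalues $\lambda_i$. Split $G$ into its first $r$ rows $G_1$ and the remaining rows $G_2$, and put $C=G_2G_1^{-1}$.

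The reciprocal of each row norm of $G_1^{-1}$ is distributed as the absolute value of a standard normal variable. Hence $\|G_1^{-1}\|\le\sqrt rM^2\le M^3$, except with probability $r/M^2\le1/M$. Markov's inequality gives $\|G_2\|_F\le M^2$, except with probability $1/M$. So, with probability at least $1-2K/M$, every epoch has $\|C\|_F\le M^5$. We work on this event.

We prove the two estimates by induction over the epochs, together with
\begin{equation}\label{eq.shift}
\lambda_r(S)\le a\le\lambda_r(S)+w .
\end{equation}
This holds in the first epoch, where $S=0$ and $a=0$.

Assume \eqref{eq.shift}, and put $s_i=\lambda_i-a+2w$, $h_i=e^{-\eta s_i/2}$ and $p_i=p(s_i)$. Then $w\le s_r\le2w$, so $q^2\le h_r\le q$. Also $s_i\le2K+2w$ for all $i$. We claim that, for $j\le r<i$,
\begin{equation}\label{eq.ratio}
p_j>0\qquad\text{and}\qquad|p_i/p_j-h_i/h_j|\le4q .
\end{equation}
If $s_j\ge0$, then $p_j\ge q^2-q^3$ and $h_i\le h_j$, so the difference is at most $2q^3/(q^2-q^3)\le4q$. If $s_j<0$, then $h_i/h_j\le q$ and $|p_i|/p_j\le(q+q^3)/(1-q^3)\le3q$. This proves \eqref{eq.ratio}.

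The ranges of $X$ and $X^\circ$ are the graphs $\{[v;\Gamma v]\}$ and $\{[v;\Gamma^\circ v]\}$, where
\[
\Gamma_{ij}=C_{ij}p_i/p_j,\qquad\Gamma^\circ_{ij}=C_{ij}h_i/h_j .
\]
A unit vector in either graph is within $\|\Gamma-\Gamma^\circ\|$ of the other graph. Therefore
\[
\|XX^T-X^\circ X^{\circ T}\|\le\|\Gamma-\Gamma^\circ\|_F\le4qM^5=4M^{-7}.
\]
If $\lambda_i>\lambda_r+w/2$, then $h_i/h_j\le\sqrt q$, so $|\Gamma_{ij}|\le5\sqrt q\,|C_{ij}|$. A unit vector in the range of $X$ thus has squared norm at most $25qM^{10}$ on these coordinates. It follows that
\[
\lambda_{\max}(X^TSX)\le\lambda_r+w/2+50KM^{-2}\le\lambda_r+w/2+1 .
\]
The next running sum $S'$ satisfies $\|S'-S\|\le\tau$. By the Courant--Fischer theorem, the next value of $a$ lies between $\lambda_r(S')$ and $\lambda_r(S')+w/2+1+2\tau$. Since $w/2\ge1+2\tau$, the induction is complete.

For the last claim, put $E=e^{-\eta B}-I$, so that $\|E\|\le2\eta\|B\|\le1/10$. With $P=XX^T$ we have $\Psi_B(X)=-\eta^{-1}\log\det(I+PE)$. Differentiate this expression along the segment from $P$ to $P^\circ=X^\circ X^{\circ T}$. As $P-P^\circ$ has rank at most $2r$,
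\[
|\Psi_B(X)-\Psi_B(X^\circ)|\le\frac{10}{9\eta}\|E\|\cdot2r\|P-P^\circ\|\le5r\|B\|\,\|P-P^\circ\| .
\]
The norms $\|B\|$ sum to at most $K$ over the epochs, and $\|P-P^\circ\|\le1$ always holds. The expected total is thus at most $5rK(4M^{-7}+2K/M)\le1$. \qed

\section{Proofs for the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem.direct}}\label{app.direct}

Condition on the internal randomness of the method. By orthogonalizing and padding, we may assume that it chooses exactly $m$ orthonormal vectors $x_1,\dots,x_m$. Let $y_1,\dots,y_m$ be obtained from $Ax_1,\dots,Ax_m$ by the Gram--Schmidt process. Put $X_j=[x_1,\dots,x_j]$ and $Y_j=[y_1,\dots,y_j]$. Then $AX_m=Y_mR$ with $R$ upper triangular, and $X_m^TWX_m=R^TR$.

At step $j$, reveal first $Ax_j$ and then $A^Ty_j$. Together with the earlier data, these determine $Wx_j$. Each revelation applies $A$ or $A^T$ to a vector determined by earlier data. By Gaussian conditioning, the block of $A$ between the unexplored left and right subspaces remains an independent Gaussian matrix. Hence, conditionally on what was revealed before each of them,
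\[
nR_{jj}^2\sim\chi^2_{n-n_0-j+1},\qquad u_j:=(I-X_jX_j^T)A^Ty_j\sim\mathcal N\big(0,(I-X_jX_j^T)/n\big).
\]
Let $U=[u_1,\dots,u_m]$. We have $u_i^Tx_j=R_{ij}$ for $i<j$, and $u_i^Tx_j=0$ for $i\ge j$. So the strictly upper triangular part of $R$ is $U^TX_m$.

The distributions above give $\E(R_{jj}^2-1)^2\le3/n$, $\E(\|u_j\|^2-1)^2\le3/n$, and $\E(u_i^Tu_j)^2\le1/n$ for $i\ne j$. Therefore
\[
\E\Big[\sum_j(R_{jj}^2-1)^2+\|U^TU-I\|_F^2\Big]\le7m^2/n .
\]
By Markov's inequality, the quantity in brackets is at most $(40m)^{-2}$, except with probability $0.056$. Also $\Prob(\|A\|>3)\le e^{-n/2}$ \cite{ds}. So with probability at least $0.9$, statement (a) holds, $R_{jj}\ge1-1/(40m)$ for all $j$, and $\|U\|\le1+1/(40m)$. On this event,
\[
R_{jj}\ge\tfrac12,\qquad\sym R\succeq-\frac1{20m}I .
\]

Fix $j\le m$, and put $s=j/(20m)$ and $\tilde R=R+2sI$. Then $\sym\tilde R\succeq sI$. Since $\tilde R$ is triangular with diagonal entries at least $1/2$,
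\[
2m\ge\tr\tilde R^{-1}=\tr\big(\tilde R^{-1}(\sym\tilde R)\tilde R^{-T}\big)\ge s\|\tilde R^{-1}\|_F^2 .
\]
If $R$ had $j$ singular values at most $s$, then $\tilde R$ would have $j$ singular values at most $3s$. The right side would be at least $j/(9s)=20m/9$, a contradiction. Hence
\[
\lambda_j(X_m^TWX_m)>\Big(\frac j{20m}\Big)^2\qquad(1\le j\le m).
\]
For $V$ as in (b), we have $VV^T\succeq P/16$, where $P$ projects onto a subspace of the range of $X_m$ of dimension $\lceil J/2\rceil$. Ky Fan's minimum principle gives
\[
\tr(V^TWV)\ge\frac1{16}\sum_{j\le\lceil J/2\rceil}\frac{j^2}{400m^2}\ge\frac{J^3}{153600\,m^2},
\]
which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm.pointwise}}\label{app.pointwise}

Take $H=W$ from Lemma~\ref{lem.direct} with $n_0=0$, and let $e_j$ denote the coordinate vectors. By the Marchenko--Pastur law \cite{mp} and rotational invariance, for fixed $i,j$ and $\theta>0$,
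\[
e_i^T(H+\theta I)^{-1}e_j\to s(\theta)\mathbf 1_{i=j},\qquad e_i^T(H+\theta I)^{-2}e_j\to-s'(\theta)\mathbf 1_{i=j}
\]
in probability as $n\to\infty$, where $s(\theta)=\frac12(\sqrt{1+4/\theta}-1)$.

Set $\phi_j=\sqrt{\gamma/s(\gamma)}\,e_j$, which has norm less than $2$. Then $\lambda_1(F_j)=-\theta_j$, where $\theta_j$ is the unique positive root of $\theta=\phi_j^T(H+\theta I)^{-1}\phi_j$. The eigenvector is proportional to $[d_j;1]$, where $d_j=-(H+\theta_jI)^{-1}\phi_j$. By monotonicity of the root equation and continuity of the resolvent, in probability,
\[
\theta_j\to\gamma,\qquad d_i^Td_j\to0\ \ (i\ne j),\qquad
\|d_j\|^2\to-\frac{\gamma s'(\gamma)}{s(\gamma)}=\frac12+\frac1{2\sqrt{1+4/\gamma}}\in\Big(\frac12,1\Big).
\]
Interlacing gives $\lambda_2(F_j)\ge0$. These facts and the bound on $\|W\|$ prove (a). For large $n$, we may also require on the same event that $0.9\gamma\le\theta_j\le1.1\gamma$ and $\|d_j\|^2\ge1/2$ for all $j$, and that the matrix with columns $d_j/\|d_j\|$ has all singular values at least $0.99$.

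For (b), suppose that all outputs $z_j=[v_j;t_j]$ have accuracy $\gamma/100$. Put $v_j'=v_j-t_jd_j$. Since $d_j^T(H+\theta_jI)d_j=\theta_j$, completing the square gives
\[
v_j'^T(H+\theta_jI)v_j'=z_j^T(F_j+\theta_jI)z_j\le\gamma/100 .
\]
Thus $\|v_j'\|\le1/9$ and $v_j^THv_j\le2\theta_j+\gamma/50\le3\gamma$. From $\|z_j\|=1$ we get $|t_j|\sqrt{1+\|d_j\|^2}\ge8/9$, and hence $|t_j|\|d_j\|\ge0.51$.

The matrix with columns $t_jd_j$ therefore has all singular values at least $1/2$. Its squared Frobenius distance from $V=[v_1,\dots,v_J]$ is at most $J/81$. By Mirsky's inequality, at most $16J/81$ singular values of $V$ are below $1/4$.

Each product made by the method can be simulated by one product with $H$. Counting the $v_j$ as further chosen vectors gives a total of $m\le J/(2000\sqrt\gamma)$. On the event of Lemma~\ref{lem.direct} we would have
\[
3\gamma J\ge\tr(V^THV)\ge10^{-6}J^3/m^2\ge4\gamma J,
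\]
which is impossible. The method therefore succeeds with probability at most $0.1+0.01<1/4$. \qed

\end{document}
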